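\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{#1.}\itshape}{\par\medskip}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{\textbf{The Optimal Ratio $T-T^2/2$ for Maximizing Symmetric Submodular Functions at Every Scale $T$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

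\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a non-negative symmetric submodular function with multilinear extension $F$, and let $\cP$ be a solvable polytope. When $\cP$ is down-monotone, an algorithm of Feldman finds a point of the scaled polytope $T\cdot\cP$ whose value is at least $\frac12(1-e^{-2T})-o(1)$ times the integral optimum over $\cP$. We determine the best possible trade-off between the scale and the ratio: it is $T-T^2/2$ for every $T\in[0,1]$.

Our algorithm does not need $\cP$ to be down-monotone, and it serves all scales at once. In time polynomial in the size of the ground set and in $1/\eps$, it finds a single point $x\in\cP$ such that $F(Tx)$ is at least $(1-\eps)(T-T^2/2)$ times the optimum for all $T\in[0,1]$. Beating this ratio by a constant at even one scale takes exponentially many value queries. The analysis also proves the sharp inequality $F(Tx)\ge(T-T^2/2)\cdot f^+(x)$, where $f^+$ is the concave closure of $f$.
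\end{abstract}

\noindent\textbf{Keywords:} Symmetric submodular functions, multilinear relaxation, correlation gap

\section{Introduction}\label{sec:intro}

Many algorithms for constrained submodular maximization first find a fractional point and then round it. The rounding step often asks for slack. For example, a contention resolution scheme~\cite{CVZ14} loses less when its input lies in a scaled copy $T\cdot\cP$ of the constraint polytope, for some $T<1$. The same need arises when only a $T$ fraction of a budget may be spent. One is thus led to ask how much of the optimum over $\cP$ can be collected inside $T\cdot\cP$. For monotone objectives the continuous greedy algorithm collects a $1-e^{-T}$ fraction~\cite{CCPV11,CVZ14}.

Feldman~\cite{F17} studied this question for symmetric submodular functions,\footnote{A function $f\colon 2^\cN\to\bR$ is \emph{submodular} if $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ for all $S,S'\subseteq\cN$. It is \emph{symmetric} if every set has the same value as its complement.} such as the cut functions of graphs and hypergraphs. Write $\cR(x)$ for a random subset of the ground set $\cN$ that includes each element $u$ independently with probability $x_u$, and let $F(x)=\bE[f(\cR(x))]$ be the \emph{multilinear extension} of $f$. Theorem~1.1 of~\cite{F17} applies to a down-monotone solvable polytope\footnote{A polytope $\cP\subseteq[0,1]^\cN$ is \emph{solvable} if linear functions can be efficiently maximized over it, and \emph{down-monotone} if $\zero\le x\le y\in\cP$ implies $x\in\cP$. All our polytopes are non-empty.} $\cP$. It gives a point $y\in T\cdot\cP$ for which $F(y)$ is at least $\frac12(1-e^{-2T})-o(1)$ times the value of the best integral point of $\cP$. At $T=1$ this ratio is $0.432$, and it has recently been overtaken by algorithms for general non-negative submodular functions~\cite{AL26,AD26,CGLSZ26}. The optimal ratio for such functions is a constant $\chi\in[0.4641,0.4705]$~\cite{CGLSZ26}.

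We settle the symmetric case for every $T$. Throughout, $n=|\cN|$ and
\[
	\rho(T)=T-T^2/2\enspace.
\]
Our benchmark is the \emph{concave closure} $f^+(x)$, which is the maximum of $\bE[f(O)]$ over all random sets $O$ with $\Pr[u\in O]=x_u$ for every $u\in\cN$. Since $f^+\ge F$, the maximum of $f^+$ over $\cP$ is at least the value of every point of $\cP$, integral or not.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a non-negative symmetric submodular function $f\colon 2^\cN\to\bR^+$, a solvable polytope $\cP\subseteq[0,1]^\cN$ and $\eps\in(0,1)$, runs in time polynomial in $n$ and $1/\eps$ and outputs a point $x\in\cP$. With probability at least $1-\eps$,
\[
	F(Tx)\ge(1-\eps)\cdot\rho(T)\cdot\max_{p\in\cP}f^+(p)\qquad\text{for all $T\in[0,1]$ simultaneously}\enspace.
\]
\end{theorem}

The ratio $\rho(T)$ exceeds $\frac12(1-e^{-2T})$ for every $T\in(0,1]$, and Table~\ref{tab:ratios} lists a few values. In addition, Theorem~\ref{thm:main} drops the assumption that $\cP$ is down-monotone. We stress that the range $T<1$ does not follow from the endpoint $T=1$ by scaling. A scaled $\frac12$-approximation is only guaranteed a ratio of $T/2$, which for $T\le 3/4$ is worse even than the bound of~\cite{F17}.

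\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
 & $T=1/4$ & $T=1/2$ & $T=3/4$ & $T=1$\\\hline
$\frac12(1-e^{-2T})$, from \cite{F17} & $0.196$ & $0.316$ & $0.388$ & $0.432$\\
$\chi\cdot T$, by scaling the output of \cite{CGLSZ26} & $<0.118$ & $<0.236$ & $<0.353$ & $<0.471$\\
$T-T^2/2$, this work (optimal) & $0.218$ & $0.375$ & $0.468$ & $0.500$
\end{tabular}
\caption{Ratios attainable inside $T\cdot\cP$, up to arbitrarily small errors.}\label{tab:ratios}
\end{table}

The theorem of~\cite{F17} also allows $T>1$, and it keeps its output inside $\cP$ up to a value of $T$ that depends on the density of $\cP$. Its ratio stays below $\frac12$, so the point $x\in\cP$ of Theorem~\ref{thm:main} covers this range as well.

Our second theorem shows that no point of the curve can be improved, already for the polytope $\{x\in[0,1]^\cN:\sum_u x_u\le n/2\}$. It is derived in Appendix~\ref{sec:hardness} from the hard instance of Feige et al.~\cite{FMV11}.

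\begin{theorem}\label{thm:hardness}
Fix $T,\eps>0$, and let $n$ be even. Suppose that a randomized algorithm, given any non-negative symmetric submodular function $f$, outputs $y\in[0,1]^\cN$ such that $\sum_u y_u\le Tn/2$ and $\bE[F(y)]\ge[\rho(\min\{T,1\})+\eps]\cdot\max\{f(S):|S|=n/2\}$. Then it makes $2^{\Omega(n)}$ value queries in the worst case.
\end{theorem}

The same curve describes how much is lost when a correlated random set is replaced by a sparser set whose elements are independent.

\begin{theorem}\label{thm:gap}
Every non-negative symmetric submodular function obeys $F(Tx)\ge\rho(T)\cdot f^+(x)$ for all $x\in[0,1]^\cN$ and $T\in[0,1]$.
\end{theorem}

Equality holds for every $T$ when $f$ is the cut function of a single edge and $x=(\frac12,\frac12)$. Finally, known rounding methods turn Theorem~\ref{thm:main} into results about sets.

\begin{corollary}\label{cor:rounding}
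For every non-negative symmetric submodular function $f$ and constant $\eps>0$, the following can be found in randomized polynomial time.
\begin{enumerate}
	\item[(a)] A set $S\in\cI$ with $\bE[f(S)]\ge(c\cdot\rho(T)-\eps)\cdot\max_{O\in\cI}f(O)$, whenever $\cI$ is a down-closed family having a solvable relaxation with an efficient monotone $(T,c)$-balanced contention resolution scheme.
	\item[(b)] A set $S$ of size $j$ with $\bE[f(S)]\ge(\rho(j/k)-\eps)\cdot\max_{|O|=k}f(O)$, for any $1\le j\le k\le n$.
\end{enumerate}
\end{corollary}

The ratio in part (b) is optimal as a function of $j/k$, by Theorem~\ref{thm:hardness}.

\subsection{Our Techniques}

The algorithm of~\cite{F17} grows its solution greedily. We instead follow the approach of~\cite{PA24,AL26,AD26,CGLSZ26}, in which a candidate point is compared with all other solutions up to a linear term. When the candidate is poor, the linear term supplies a direction towards the optimum. Most of our work goes into the following comparison. Here $\one_O$ is the characteristic vector of $O$, and $m_u=f(\{u\})-f(\varnothing)$.

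\begin{lemma}\label{lem:comparison}
Let $f$ be a non-negative symmetric submodular function. For every $x\in[0,1]^\cN$ and $T\in(0,1]$ there is a vector $g=g^{x,T}\in\bR^\cN$ such that
\[
	\rho(T)\cdot f(O)\le F(Tx)+g\cdot(\one_O-x)\qquad\text{for every $O\subseteq\cN$}\enspace.
\]
Moreover, for every $u\in\cN$ one can sample in polynomial time a random variable with mean $g_u$ and absolute value at most $2m_u$.
\end{lemma}

The proof has three parts, of which the first two contain the main new ideas.

\begin{itemize}
\item Adding an element $u$ to a set $O$ may decrease the value of $O$ by as much as $m_u$. Suppose each $u\notin O$ is added at rate $b_u$. Up to a term that is linear in $\one_O-x$, the rate of damage is then at most $\sum_u(1-x_u)b_um_u$. We show that, for a suitable range of rates, $1-x_u$ can be replaced with $x_u$ (Section~\ref{sec:damage}). This bound takes over the role played in~\cite{F17} by the inequality $F(y\vee\one_O)\ge f(O)-F(y)$. Its proof follows an auxiliary curve that obeys a time-changed version of the differential equation of measured continuous greedy~\cite{FNS11}, with a separate starting time for each element. An entropy inequality keeps the curve in the region where symmetry helps.

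\item The damage bound only concerns an infinitesimal step. To integrate it, we shrink the cube towards its center, at a different speed in each coordinate, until its bottom corner reaches $Tx$. We track a potential that combines the values of $F$ at the bottom corner, the top corner and the corner corresponding to $O$ (Section~\ref{sec:small}).

\item A coordinate with $Tx_u\ge\frac12$ cannot be treated by such shrinking, so we fix these coordinates beforehand, one at a time (Section~\ref{sec:large}). This step uses the two chains of the double greedy algorithm~\cite{BFNS15}. The use of these chains to get linear bounds is due to~\cite{RW18,AL26}, and a sorted order of the coordinates appears also in~\cite{AD26}.
\end{itemize}

\subsection{Related Work}

For symmetric submodular functions, Feige et al.~\cite{FMV11} proved that $\frac12$ is the optimal ratio in the absence of constraints, and Lee et al.~\cite{LMNS10} obtained a ratio of roughly $\frac13$ over matroid bases. Under a cardinality constraint, the ratio $0.432$ of~\cite{F17} was later attained deterministically by Wan et al.~\cite{WZSZ24}, and through a notion of curvature by Chen and Kuhnle~\cite{CK26}. Feldman and Kuhnle~\cite{FK25} studied bicriteria algorithms that may exceed the constraint, which corresponds to $T>1$.

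For general non-negative submodular functions and down-monotone polytopes, measured continuous greedy~\cite{FNS11} has a ratio of $Te^{-T}-o(1)$ for $T\le1$. At $T=1$ the ratio was raised in several steps, the latest being $0.401$~\cite{BF24}, $4/9$~\cite{AL26} and $2\sqrt3-3$~\cite{AD26}. The latest hardness bounds were $8/17$~\cite{FK26} and about $0.47044$~\cite{AL26}. Chen et al.~\cite{CGLSZ26} then characterized the threshold $\chi$. If neither symmetry nor down-monotonicity is assumed, no constant ratio is possible~\cite{V13}.

Theorem~\ref{thm:gap} is a bound on the correlation gap. Monotone functions obey $F(x)\ge(1-1/e)\cdot f^+(x)$~\cite{CCPV07}. For general non-negative submodular functions the ratio $F(x)/f^+(x)$ can be arbitrarily small, which led Rubinstein and Singla~\cite{RS17} to study a modified gap.

\section{Preliminaries}\label{sec:prelim}

We write $S+u$ and $S-u$ for $S\cup\{u\}$ and $S\setminus\{u\}$, and $\zero$ and $\one$ for the all-zeros and all-ones vectors. Inequalities between vectors are coordinate-wise, and so are the maximum $p\vee q$ and the product $p\odot q$. The inner product is $p\cdot q$. Our algorithm reaches $f$ through value queries, each returning $f(S)$ for one set $S\subseteq\cN$, and it reaches $\cP$ through linear maximization. Real arithmetic (including powers) and drawing a uniform number from $[0,1]$ take unit time.

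Let $h\colon 2^\cN\to\bR$ be submodular, and let $H$ be its multilinear extension. Then $\partial_uH(p)=\bE[h(\cR(p)+u)-h(\cR(p)-u)]$ is non-increasing in every coordinate of $p$. Consequently, $H$ is concave along non-negative directions, and
\begin{equation}\label{eq:tangent}
	H(q)-H(p)\le\nabla H(p_0)\cdot(q-p)\qquad\text{whenever $\zero\le p_0\le p\le q\le\one$}\enspace.
\end{equation}

From now on, $f$ is a non-negative symmetric submodular function. Symmetry gives $F(p)=F(\one-p)$, and hence $\nabla F(p)=-\nabla F(\one-p)$. Fixing some coordinates destroys symmetry, so we work with a weaker property. Call a submodular function $h$ \emph{tilted} if
\[
	\nabla H(p)+\nabla H(q)\le\zero\qquad\text{for all $p,q\in[0,1]^\cN$ with $p+q\ge\one$}\enspace.
\]

\begin{lemma}\label{lem:tilted}
\begin{enumerate}
	\item[(a)] Let $\ell,d\ge\zero$ obey $\ell+d\le\one\le2\ell+d$. Then $H(p)=F(\ell+d\odot p)$ is the multilinear extension of a tilted submodular function. In particular, $f$ is tilted.
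	\item[(b)] If $h$ is tilted, $p\le q$ and $p+q\ge\one$, then $H(p)\ge H(q)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), $H$ is multilinear and $\nabla H(p)=d\odot\nabla F(\ell+d\odot p)$ is non-increasing, so $H$ extends a submodular function. If $p+q\ge\one$, then $p'=\ell+d\odot p$ and $q'=\ell+d\odot q$ obey $p'+q'\ge\one$. Therefore, $\nabla F(p')\le\nabla F(\one-q')=-\nabla F(q')$, as required. For (b), integrate along the segment from both of its ends:
\[
	H(q)-H(p)=\frac12\int_0^1(q-p)\cdot\bigl[\nabla H(p+\tau(q-p))+\nabla H(q-\tau(q-p))\bigr]\dd\tau\enspace.
\]
The two arguments of $\nabla H$ add up to $p+q\ge\one$, so the integrand is non-positive.
\end{proof}

The next lemma will control the sampling errors. It is needed because, for a polytope that is not down-monotone, $m_u$ may be far larger than the optimum.

\begin{lemma}\label{lem:marginals}
For all $u\in\cN$, $S\subseteq\cN-u$ and $y\in[0,1]^\cN$,
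\[
	|f(S+u)-f(S)|\le m_u\qquad\text{and}\qquad F(y)\ge\min\{y_u,1-y_u\}\cdot m_u\enspace.
\]
\end{lemma}
\begin{proof}
By submodularity, the marginal of $u$ lies between $f(\cN)-f(\cN-u)=-m_u$ and $m_u$. Additionally,
\[
	f(S+u)+f(S)=f(S+u)+f(\cN\setminus S)\ge f(\{u\})+f(\cN)\ge m_u\enspace.
\]
Hence, $y_uf(S+u)+(1-y_u)f(S)\ge\min\{y_u,1-y_u\}\cdot m_u$. Now take the expectation over $S=\cR(y)-u$.
\end{proof}

\section{Bounding the Damage to a Solution}\label{sec:damage}

This section bounds the rate at which the value of a set drops when outside elements are added to it. The rates are given by a vector $b\in[0,1]^\cN$. We say that $b$ is \emph{admissible} for $x\in[0,1]^\cN$ if every element $u$ with $b_u<1$ obeys
\[
	x_u\le\frac12\qquad\text{and}\qquad b_u\ge\frac{x_u}{1-x_u}\enspace.
\]
Given such $x$ and $b$, define a curve $Y\colon[0,1]\to[0,1]^\cN$ as follows. If $b_u=1$ or $x_u=0$, then $Y_u$ is identically $0$. Otherwise $0<x_u<b_u<1$, and we set
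\[
	Y_u(\tau)=
	\begin{cases}
		0 & \text{if $\tau\le b_u$}\enspace,\\
		1-\left(\dfrac{b_u-x_u}{\tau-x_u}\right)^{x_u} & \text{if $\tau\ge b_u$}\enspace.
	\end{cases}
\]
In all cases $Y_u$ is continuous, non-decreasing and piecewise smooth, $Y_u(0)=0$, and
\begin{equation}\label{eq:ode}
	x_u(1-Y_u(\tau))-(\tau-x_u)\cdot Y_u'(\tau)=
	\begin{cases}
		x_u & \text{if $\tau<b_u$}\enspace,\\
		0 & \text{if $\tau>b_u$}\enspace.
	\end{cases}
\end{equation}

\begin{lemma}\label{lem:damage}
Let $h$ be a tilted submodular function, let $b$ be admissible for $x$, and put
\[
	v_u=\int_0^1\bigl(1-Y_u(\tau)+Y_u'(\tau)\bigr)\cdot\partial_uH(Y(\tau))\dd\tau\enspace.
\]
Then, for every $O\subseteq\cN$,
\[
	-\sum_{u\notin O}b_u\cdot\partial_uH(\one_O)\le H(\zero)-H(\one)+\sum_{u\in\cN}x_ub_u\cdot\partial_uH(\zero)+v\cdot(\one_O-x)\enspace.
\]
\end{lemma}

The proof uses the two vectors
\[
	s=Y(1)\qquad\text{and}\qquad z=b+\int_0^1Y(\tau)\dd\tau\enspace.
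\]
We first show that admissibility places $z$ between $s$ and its reflection.

\begin{lemma}\label{lem:entropy}
$s\le z\le\one-s$. In particular, $s_u\le\frac12$ for every $u\in\cN$.
\end{lemma}
\begin{proof}
Fix an element and omit its subscript. If $b=1$ or $x=0$, then $s=0$ and $z=b$, and we are done. Otherwise, let $r=(b-x)/(1-x)>0$, so that $s=1-r^x$. Let $I=\int_0^1Y(\tau)\dd\tau$. Integrating~\eqref{eq:ode} over $[b,1]$, with integration by parts for its second term, gives $x(1-b)-xI=(1-x)s-I$. Thus,
\[
	z=b+I=b+s-\frac{x(1-b)}{1-x}=s+r\enspace.
\]
This proves $z\ge s$, and it shows that $z\le1-s$ is equivalent to
\begin{equation}\label{eq:r}
	2r^x\ge1+r\enspace.
\end{equation}

By admissibility, $x^2/(1-x)^2\le r\le1$. The function $2r^x-1-r$ is concave in $r$ and vanishes at $r=1$, so it suffices to check~\eqref{eq:r} at $r=x^2/(1-x)^2$. After multiplication by $2(1-x)^2$, this case reads
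\[
	4x^{2x}(1-x)^{2(1-x)}\ge2x^2+2(1-x)^2\enspace.
\]
Put $\zeta=1-2x$. The right side is $1+\zeta^2$. The left side is $e^{2\phi(\zeta)}$, where $\phi(\zeta)=\frac{1+\zeta}{2}\ln(1+\zeta)+\frac{1-\zeta}{2}\ln(1-\zeta)$. Since $\phi(0)=\phi'(0)=0$ and $\phi''(\zeta)=1/(1-\zeta^2)\ge1$, we have $\phi(\zeta)\ge\zeta^2/2$ (this is Pinsker's inequality). Hence, $e^{2\phi(\zeta)}\ge e^{\zeta^2}\ge1+\zeta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:damage}]
Let $o=\one_O$ and $D_u(\tau)=\partial_uH(Y(\tau))$. We bound $H(z\vee o)$ from both sides.

For every $\tau$ we have $Y(\tau)\le s\le z$, and so $o\le Y(\tau)\vee o\le z\vee o$. Two applications of~\eqref{eq:tangent} yield
\begin{align*}
	H(z\vee o)
	&\le H(Y(\tau)\vee o)+\sum_{u\notin O}(z_u-Y_u(\tau))\cdot\partial_uH(o)\\
	&\le H(Y(\tau))+\sum_{u\in O}(1-Y_u(\tau))\cdot D_u(\tau)+\sum_{u\notin O}(z_u-Y_u(\tau))\cdot\partial_uH(o)\enspace.
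\end{align*}
We integrate this over $\tau\in[0,1]$. The integral of $z_u-Y_u$ is $b_u$. By the chain rule, the integral of $H(Y(\tau))$ is $H(\zero)+\sum_u\int_0^1(1-\tau)Y_u'D_u\dd\tau$. Therefore,
\begin{equation}\label{eq:upper}
	H(z\vee o)\le H(\zero)+\sum_{u\in\cN}\int_0^1\bigl[(1-\tau)Y_u'+o_u(1-Y_u)\bigr]D_u\dd\tau+\sum_{u\notin O}b_u\cdot\partial_uH(o)\enspace.
\end{equation}

For the other side, consider the curve $q(\tau)=(\one-Y(\tau))\vee o$, which starts at $\one$. Lemma~\ref{lem:entropy} gives $z\vee o\le q(1)$ and $(z\vee o)+q(1)\ge\one$, so $H(z\vee o)\ge H(q(1))$ by Lemma~\ref{lem:tilted}(b). Furthermore, $q(\tau)+Y(\tau)\ge\one$ and $h$ is tilted, so $-\partial_uH(q(\tau))\ge D_u(\tau)$. As $Y_u'\ge0$, we get
\begin{equation}\label{eq:lower}
	H(z\vee o)\ge H(\one)-\sum_{u\notin O}\int_0^1Y_u'\cdot\partial_uH(q(\tau))\dd\tau\ge H(\one)+\sum_{u\in\cN}\int_0^1(1-o_u)Y_u'D_u\dd\tau\enspace.
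\end{equation}

Together, \eqref{eq:upper} and~\eqref{eq:lower} give
\[
	-\sum_{u\notin O}b_u\cdot\partial_uH(o)\le H(\zero)-H(\one)+\sum_{u\in\cN}\int_0^1\bigl[o_u(1-Y_u+Y_u')-\tau Y_u'\bigr]D_u\dd\tau\enspace.
\]
The bracket equals $(o_u-x_u)(1-Y_u+Y_u')$ plus the left side of~\eqref{eq:ode}. Thus, the term of $u$ in the last sum is $(o_u-x_u)v_u+x_u\int_0^{b_u}D_u\dd\tau$. It remains to use $D_u(\tau)\le\partial_uH(\zero)$.
\end{proof}

\section{A Linear Comparison for Symmetric Functions}\label{sec:comparison}

Our goal in this section is Lemma~\ref{lem:comparison}, from which Theorem~\ref{thm:gap} follows at once.

\begin{restated}{Lemma~\ref{lem:comparison}}
Let $f$ be a non-negative symmetric submodular function. For every $x\in[0,1]^\cN$ and $T\in(0,1]$ there is a vector $g=g^{x,T}\in\bR^\cN$ such that
\[
	\rho(T)\cdot f(O)\le F(Tx)+g\cdot(\one_O-x)\qquad\text{for every $O\subseteq\cN$}\enspace.
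\]
Moreover, for every $u\in\cN$ one can sample in polynomial time a random variable with mean $g_u$ and absolute value at most $2m_u$.
\end{restated}

Fix $x$, $T$ and $O$, and write $y=Tx$ and $o=\one_O$. An element $u$ is \emph{large} if $y_u\ge\frac12$, and \emph{small} otherwise. Let $\cL$ be the set of large elements. Each kind of element contributes one part of $g$, and neither part depends on $O$.

\subsection{The Large Elements}\label{sec:large}

List the large elements as $u_1,\dotsc,u_k$ in non-increasing order of $x_u$. For $0\le i\le k$, let $L^i$, $o^i$ and $U^i$ be the vectors obtained from $\zero$, $o$ and $\one$, respectively, by changing the coordinates $u_1,\dotsc,u_i$ to their values in $y$. Then $L^i\le o^i\le U^i$ and $L^i+U^i\ge\one$. By Lemma~\ref{lem:tilted},
\[
	\Delta_i:=F(L^i)-F(U^i)\ge0\enspace,
\]
and $\Delta_0=0$ by symmetry. Define a vector $g^\cL$ that vanishes on the small elements and has
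\[
	g^\cL_{u_i}=(1-y_{u_i})\cdot\partial_{u_i}F(L^{i-1})+y_{u_i}\cdot\partial_{u_i}F(U^{i-1})\enspace.
\]

\begin{lemma}\label{lem:large}
$f(O)\le F(o^k)+F(U^k)+\frac{1}{2T}\Delta_k+g^\cL\cdot(o-x)$.
\end{lemma}
\begin{proof}
If $k=0$, the claim follows from the non-negativity of $f$, so assume $k\ge1$. Fix $i\ge1$, and let $u=u_i$, $A=\partial_uF(L^{i-1})$ and $B=-\partial_uF(U^{i-1})$. Since $f$ is tilted and $2U^{i-1}\ge\one$, we have $B\ge0$. Multilinearity gives
\[
	F(L^i)-F(L^{i-1})=y_uA\qquad\text{and}\qquad F(U^i)-F(U^{i-1})=(1-y_u)B\enspace.
\]
As $-B\le\partial_uF(o^{i-1})\le A$, we also have
\begin{align*}
	F(o^{i-1})-F(o^i)
	&=(o_u-y_u)\cdot\partial_uF(o^{i-1})
	\le o_u(1-y_u)A+(1-o_u)y_uB\\
	&=x_u(1-y_u)A+(1-x_u)y_uB+g^\cL_u(o_u-x_u)\enspace.
\end{align*}
Let $\lambda_i=1/T-x_u$. Then $x_u(1-y_u)=\lambda_iy_u$ and, because $u$ is large,
\[
	(1-\lambda_i)(1-y_u)-(1-x_u)y_u=(1-T)(2x_u-1/T)\ge0\enspace.
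\]
Using $B\ge0$, we conclude that
\begin{align*}
	F(o^{i-1})-F(o^i)-g^\cL_u(o_u-x_u)
	&\le\lambda_iy_uA+(1-\lambda_i)(1-y_u)B\\
	&=F(U^i)-F(U^{i-1})+\lambda_i(\Delta_i-\Delta_{i-1})\enspace.
\end{align*}
Our order guarantees $\lambda_1\le\dotsb\le\lambda_k\le\frac1{2T}$, and thus,
\[
	\sum_{i=1}^k\lambda_i(\Delta_i-\Delta_{i-1})=\lambda_k\Delta_k-\sum_{i=1}^{k-1}(\lambda_{i+1}-\lambda_i)\Delta_i\le\frac{\Delta_k}{2T}\enspace.
\]
Summing the previous inequality over $i$ completes the proof, since $F(o^0)=f(O)$ and $F(U^0)\ge0$.
\end{proof}

\subsection{The Small Elements}\label{sec:small}

Next, we define a box $[\ell(t),\ell(t)+d(t)]$ for every $t\in[0,T]$. One may think of $t$ as the part of the budget that has not been spent yet, so the box shrinks as $t$ decreases. For a large element let $\ell_u(t)=y_u$ and $d_u(t)=0$. For a small element we have $1-2tx_u\ge1-2Tx_u>0$, and we let
\[
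	d_u(t)=\frac{1-2Tx_u}{1-2tx_u}\enspace,\qquad
	\ell_u(t)=\frac{1-d_u(t)}{2}\qquad\text{and}\qquad
	w_u(t)=\frac{x_u}{1-2tx_u}\enspace.
\]
By Lemma~\ref{lem:tilted}(a), $H_t(p)=F(\ell(t)+d(t)\odot p)$ is the multilinear extension of a tilted submodular function. It does not depend on the large coordinates of $p$. A small coordinate of $\ell(t)+d(t)\odot p$ equals $\frac12+d_u(t)(p_u-\frac12)$, and $d_u'=2w_ud_u$. Hence, for every fixed $p$,
\begin{equation}\label{eq:flow}
	\frac{\partial}{\partial t}H_t(p)=\sum_{u\notin\cL}w_u(t)\cdot(2p_u-1)\cdot\partial_uH_t(p)\enspace.
\end{equation}
Let $\eta_0=(1-T)(2-T)/4$ and $\eta(t)=\eta_0+t^2/4$. Our potential is
\[
	\Psi(t)=\rho(t)\cdot H_t(o)+[1-\rho(t)-\eta(t)]\cdot H_t(\zero)+\eta(t)\cdot H_t(\one)\enspace.
\]
We start with its values at the two ends.

\begin{lemma}\label{lem:ends}
$\Psi(0)\le F(Tx)$ and $\Psi(T)\ge\rho(T)\cdot[f(O)-g^\cL\cdot(o-x)]$.
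\end{lemma}
\begin{proof}
Since $\ell(0)=Tx$, Lemma~\ref{lem:tilted}(b) gives $\Psi(0)=H_0(\zero)-\eta_0[H_0(\zero)-H_0(\one)]\le F(Tx)$. At the other end, $H_T(\zero)=F(L^k)$, $H_T(o)=F(o^k)$ and $H_T(\one)=F(U^k)$. Moreover, $1-\rho(T)-\eta(T)=(2-T)/4=\rho(T)/(2T)$. Thus,
\[
	\Psi(T)=\rho(T)\cdot F(o^k)+[1-\rho(T)]\cdot F(U^k)+\frac{\rho(T)}{2T}\cdot\Delta_k\enspace.
\]
The second claim now follows from Lemma~\ref{lem:large}, because $1-\rho(T)\ge\rho(T)$ and $F(U^k)\ge0$.
\end{proof}

It remains to bound $\Psi'(t)$. We omit the argument $t$ when it is clear, so that $\rho$ stands for $\rho(t)=\frac t2(2-t)$. By~\eqref{eq:flow}, the damage $-\partial_uH_t(o)$ of a small element $u\notin O$ enters $\Psi'$ with the coefficient $\rho w_u$. We split this coefficient as
\[
	\rho w_u=\frac t2\cdot b_u+\xi_u\enspace,\qquad\text{where}\quad b_u=\min\{1,(2-t)w_u\}\quad\text{and}\quad\xi_u=\max\{0,\rho w_u-t/2\}\enspace.
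\]
The first part will be paid for by Lemma~\ref{lem:damage}, and the second by the trivial bound. For a large element set $b_u=1$.

\begin{lemma}\label{lem:admissible}
For every $t\in[0,T]$, the vector $b$ is admissible for $x$.
\end{lemma}
\begin{proof}
If $b_u<1$, then $u$ is small and $(2-t)x_u<1-2tx_u$, which implies $x_u<\frac12$. In this case $b_u=(2-t)x_u/(1-2tx_u)\ge x_u/(1-x_u)$, since
\[
	(2-t)(1-x_u)-(1-2tx_u)=(1-t)(1-2x_u)+tx_u\ge0\enspace.\qedhere
\]
\end{proof}

Once the linear term is taken out, the bound on $\Psi'$ involves two coefficients for each small element:
\[
	\kappa_u=(1-\rho-\eta)w_u-x_u\Bigl(1-t+\rho w_u+\frac t2\cdot b_u\Bigr)
	\qquad\text{and}\qquad
	\nu_u=\eta w_u-(1-x_u)\xi_u\enspace.
\]

\begin{lemma}\label{lem:coefficients}
For every $t\in[0,T]$ and small element $u$, $\nu_u\ge|\kappa_u|$.
\end{lemma}
\begin{proof}
Omit the subscript $u$. Substituting $\frac t2b=\rho w-\xi$ and $x(1-t)=w(1-t)(1-2tx)$, we get
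\[
	\kappa=w\bigl[1-\rho-\eta-(1-t)(1-2tx)-2\rho x\bigr]+x\xi=w\bigl[t^2(\tfrac12-x)-\eta\bigr]+x\xi\enspace.
\]
Consequently,
\[
	\nu+\kappa=(1-2x)\Bigl(\frac{wt^2}{2}-\xi\Bigr)\qquad\text{and}\qquad\nu-\kappa=w(2\eta_0+t^2x)-\xi\enspace.
\]
If $(2-t)w\le1$, then $\xi=0$ and $x\le\frac12$, so both expressions are non-negative. Otherwise, $x>0$ and $\xi=\rho w-t/2$, which gives
\[
	\frac{wt^2}{2}-\xi=\frac t2-wt(1-t)=\frac{wt(1-2x)}{2x}\enspace.
\]
Therefore,
\[
	\nu+\kappa=\frac{wt(1-2x)^2}{2x}\ge0\qquad\text{and}\qquad
	\nu-\kappa=w\Bigl[2\eta_0-t(1-tx)\Bigl(1-\frac1{2x}\Bigr)\Bigr]\enspace.
\]
The last bracket is clearly non-negative if $x\le\frac12$. If $x>\frac12$, then $0\le t(1-tx)\le\rho(t)\le\rho(T)\le(2-T)/2$, and $0<1-\frac1{2x}<1-T$ because the element is small. The product of these two quantities is at most $(1-T)(2-T)/2=2\eta_0$.
\end{proof}

Let $Y^t$ and $v(t)$ be the curve and the vector that Section~\ref{sec:damage} associates with $H_t$, $x$ and $b(t)$. Note that $v(t)$ vanishes on the large elements. Let $A_u=\partial_uH_t(\zero)$ and $B_u=-\partial_uH_t(\one)$. Define a vector $g(t)$ that vanishes on the large elements and has, for every small element,
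\[
	g_u(t)=(1-t+\rho w_u)A_u-\xi_uB_u+\frac t2\cdot v_u(t)\enspace.
\]

\begin{lemma}\label{lem:derivative}
For every $t\in[0,T]$, $\Psi'(t)\le g(t)\cdot(o-x)$.
\end{lemma}
\begin{proof}
All sums in this proof range over the small elements. By~\eqref{eq:flow}, and since $\rho'=1-t$ and $\eta'=t/2$,
\begin{align*}
	\Psi'(t)={}&(1-t)[H_t(o)-H_t(\zero)]+\sum_uo_u\rho w_u\cdot\partial_uH_t(o)\\
	&-\frac t2[H_t(\zero)-H_t(\one)]-\sum_u(1-o_u)\rho w_u\cdot\partial_uH_t(o)\\
	&-\sum_u\bigl[(1-\rho-\eta)w_uA_u+\eta w_uB_u\bigr]\enspace.
\end{align*}
Submodularity gives $-B_u\le\partial_uH_t(o)\le A_u$. Together with~\eqref{eq:tangent}, this bounds the first line by
\[
	\sum_uo_u(1-t+\rho w_u)A_u\enspace.
\]
In the second line we write $\rho w_u=\frac t2b_u+\xi_u$. We bound the terms containing $b_u$ by Lemma~\ref{lem:damage}, which applies by Lemma~\ref{lem:admissible}; the large elements contribute nothing to either side of its inequality. We bound the terms containing $\xi_u$ by $-\partial_uH_t(o)\le B_u$. The two multiples of $H_t(\zero)-H_t(\one)$ cancel, and so the second line is at most
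\[
	\frac t2\sum_ux_ub_uA_u+\frac t2\cdot v(t)\cdot(o-x)+\sum_u(1-o_u)\xi_uB_u\enspace.
\]
Adding up and substituting $o_u=x_u+(o_u-x_u)$, we obtain
\[
	\Psi'(t)\le g(t)\cdot(o-x)-\sum_u(\kappa_uA_u+\nu_uB_u)\enspace.
\]
We already know that $A_u\ge-B_u$. The definition of a tilted function, applied to $\zero$ and $\one$, gives $A_u\le B_u$. Thus $B_u\ge|A_u|$, and by Lemma~\ref{lem:coefficients} every term of the last sum is non-negative.
\end{proof}

We can now assemble the comparison.

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Let $g=\rho(T)\cdot g^\cL+\int_0^Tg(t)\dd t$, which does not depend on $O$. By Lemmata~\ref{lem:ends} and~\ref{lem:derivative},
\[
	\rho(T)\cdot f(O)\le\Psi(T)+\rho(T)\cdot g^\cL\cdot(o-x)\le\Psi(0)+g\cdot(o-x)\le F(Tx)+g\cdot(o-x)\enspace.
\]

We turn to the sampling. For any point $p$, the variable $f(\cR(p)+u)-f(\cR(p)-u)$ has mean $\partial_uF(p)$, and its absolute value is at most $m_u$ by Lemma~\ref{lem:marginals}. For a large element, $g_u$ is $\rho(T)$ times a convex combination of two such derivatives, so we are done. For a small element, we use $\partial_uH_t(p)=d_u\cdot\partial_uF(\ell+d\odot p)$ and $w_ud_u=d_u'/2$ to write
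\begin{align*}
	g_u={}&\int_0^Td_u\Bigl[(1-t)\,\partial_uF(\ell)+\frac t2\int_0^1\bigl(1-Y^t_u(\tau)+(Y^t_u)'(\tau)\bigr)\,\partial_uF\bigl(\ell+d\odot Y^t(\tau)\bigr)\dd\tau\Bigr]\dd t\\
	&+\int_0^T\frac{d_u'}{2}\Bigl[\rho\cdot\partial_uF(\ell)+\frac{\xi_u}{w_u}\cdot\partial_uF(\ell+d)\Bigr]\dd t\enspace,
\end{align*}
where the second line is absent if $x_u=0$.

For the first line, draw $t$ uniformly from $[0,T]$. Draw $\tau$ uniformly for the term $1-Y^t_u$. For the term $(Y^t_u)'$, whose total mass is at most $\frac12$ by Lemma~\ref{lem:entropy}, draw $\tau$ with density proportional to $(Y^t_u)'$, skipping this term if its mass is zero. Replacing each derivative with a sampled marginal gives an unbiased estimate of absolute value at most $T(1-t+\frac t2+\frac t4)m_u\le m_u$.

For the second line, draw $t$ with density proportional to $d_u'$. The total mass of $d_u'/2$ is at most $\frac12$, and $0\le\xi_u/w_u\le\rho\le\frac12$. Hence, this estimate has absolute value at most $m_u/2$. Both non-uniform draws are made by inverting the explicit functions $Y^t_u$ and $d_u$.
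\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The case $T=0$ is trivial. Otherwise, take the expectation of the inequality of Lemma~\ref{lem:comparison} over a random set $O$ attaining $f^+(x)$. The linear term vanishes since $\bE[\one_O]=x$.
\end{proof}

\section{Maximization over a Solvable Polytope}\label{sec:algorithm}

We now derive Theorem~\ref{thm:main} from the comparison.

\begin{restated}{Theorem~\ref{thm:main}}
There is a randomized algorithm that, given a non-negative symmetric submodular function $f\colon 2^\cN\to\bR^+$, a solvable polytope $\cP\subseteq[0,1]^\cN$ and $\eps\in(0,1)$, runs in time polynomial in $n$ and $1/\eps$ and outputs a point $x\in\cP$. With probability at least $1-\eps$,
\[
	F(Tx)\ge(1-\eps)\cdot\rho(T)\cdot\max_{p\in\cP}f^+(p)\qquad\text{for all $T\in[0,1]$ simultaneously}\enspace.
\]
\end{restated}

Let $x^*$ maximize $f^+$ over $\cP$, and let $V=f^+(x^*)$. We measure distances using $\langle p,q\rangle_m=\sum_um_u^2p_uq_u$ and the seminorm $\|p\|_m=\langle p,p\rangle_m^{1/2}$. Let $r_u=\max_{p\in\cP}p_u-\min_{p\in\cP}p_u$ and $R=\|r\|_m$. The number $R$ can be computed with $2n$ linear maximizations, and any two points of $\cP$ are at distance at most $R$.

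Algorithm~\ref{alg:main} repeatedly finds the scale at which its current point does worst, and takes a projected gradient step~\cite{Z03} along the vector of Lemma~\ref{lem:comparison} for this scale. The inner loop approximates the projection by Frank--Wolfe steps~\cite{FW56}.

\begin{algorithm}[!ht]
\caption{\textsf{Ascent at the Worst Scale}$(f,\cP,\eps)$}\label{alg:main}
\DontPrintSemicolon
Let $\delta\gets1/\lceil4/\eps\rceil$, $\cT\gets\{\delta,2\delta,\dotsc,1\}$, $\gamma\gets\delta^2/(16n^2)$ and $K\gets\gamma^{-2}$.\;
Let $x^1$ be any point of $\cP$.\;
\For{$j=1$ \KwTo $K$}{
	Compute an estimate $\tilde F(Tx^j)$ of $F(Tx^j)$ for every $T\in\cT$.\;
	Let $\mu_j\gets\min_{T\in\cT}\tilde F(Tx^j)/\rho(T)$, and let $T_j$ attain this minimum.\;
	Compute an estimate $\tilde g^j$ of $g^j=g^{x^j,T_j}$.\;
	Let $\hat x_u\gets x^j_u+\gamma R\cdot\tilde g^j_u/m_u^2$ if $m_u>0$, and $\hat x_u\gets x^j_u$ otherwise.\;
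	Let $q\gets x^j$.\;
	\While{some $p\in\cP$ has $\langle\hat x-q,p-q\rangle_m>\gamma^2R^2/2$}{
		Let $q\gets q+\frac{\gamma^2}{2}(p-q)$.\;
	}
	Let $x^{j+1}\gets q$.\;
}
\Return{a point $x^j$, $1\le j\le K$, maximizing $\mu_j$}.
\end{algorithm}

Every $x^j$ is a convex combination of points of $\cP$, so the output is always feasible. We first explain how the estimates are obtained.

\begin{lemma}\label{lem:estimates}
The estimates can be computed in time polynomial in $n$ and $1/\eps$ so that $|\tilde g^j_u|\le2m_u$ always holds and, with probability at least $1-\eps$, for all $j$, $T\in\cT$ and $u\in\cN$,
\begin{equation}\label{eq:accurate}
	|\tilde F(Tx^j)-F(Tx^j)|\le\delta\cdot F(Tx^j)\qquad\text{and}\qquad|\tilde g^j_u-g^j_u|\le\gamma m_u\enspace.
\end{equation}
\end{lemma}
\begin{proof}
For $\tilde g^j_u$, average independent copies of the variable of Lemma~\ref{lem:comparison}. To estimate $F(y)$ at a point $y$, let $S=\{u:y_u>\frac12\}$ and write
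\[
	F(y)=f(S)+\sum_{u\in\cN}(y-\one_S)_u\int_0^1\partial_uF\bigl(\one_S+\tau(y-\one_S)\bigr)\dd\tau\enspace.
\]
Replace each integral with a sampled marginal at a uniformly random $\tau$. By Lemma~\ref{lem:marginals}, each term of the sum then has absolute value at most $\min\{y_u,1-y_u\}\cdot m_u\le F(y)$. This gives an unbiased estimate confined to an interval of length $2n\cdot F(y)$, and again we average independent copies. The algorithm needs $K(n+1/\delta)$ estimates, each made from fresh samples. By Hoeffding's inequality and the union bound, polynomially many samples per estimate suffice.
\end{proof}

\begin{lemma}\label{lem:projection}
In every iteration $j$, the inner loop makes at most $16n/\gamma^2$ steps, and
\[
	\|x^{j+1}-x^*\|_m^2\le\|x^j-x^*\|_m^2-2\gamma R\cdot\tilde g^j\cdot(x^*-x^j)+(4n+1)\gamma^2R^2\enspace.
\]
\end{lemma}
\begin{proof}
Since $|\tilde g^j_u|\le2m_u$, we have $\|\hat x-x^j\|_m^2\le4n\gamma^2R^2$ and $\langle\hat x-x^j,x^*-x^j\rangle_m=\gamma R\cdot\tilde g^j\cdot(x^*-x^j)$. If $R=0$, the loop makes no steps. Otherwise, each step decreases $\|\hat x-q\|_m^2$ by
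\[
	\gamma^2\langle\hat x-q,p-q\rangle_m-\frac{\gamma^4}{4}\|p-q\|_m^2\ge\frac{\gamma^4R^2}{4}\enspace,
\]
which bounds the number of steps. When the loop ends,
\[
	\|\hat x-x^*\|_m^2=\|\hat x-q\|_m^2+\|q-x^*\|_m^2-2\langle\hat x-q,x^*-q\rangle_m\ge\|x^{j+1}-x^*\|_m^2-\gamma^2R^2\enspace.
\]
To finish, expand the left side using $\hat x-x^*=(\hat x-x^j)-(x^*-x^j)$.
\end{proof}

The condition of the inner loop is checked by one linear maximization. Hence, the algorithm runs in polynomial time. The next lemma shows that it visits a good point.

\begin{lemma}\label{lem:good}
If~\eqref{eq:accurate} holds, then $F(T_jx^j)\ge(1-\delta)\cdot\rho(T_j)\cdot V$ for some $1\le j\le K$.
\end{lemma}
\begin{proof}
We first relate $R$ to $V$. Let $y$ be the midpoint of two points of $\cP$ that minimize and maximize the coordinate $u$. Then $\min\{y_u,1-y_u\}\ge r_u/2$, so Lemma~\ref{lem:marginals} gives $r_um_u\le2F(y)\le2V$. Thus, $R\le2\sqrt n\cdot V$.

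We claim that some $j$ has $g^j\cdot(x^*-x^j)\le4n\gamma R$. If $R=0$, this holds for every $j$, because $|g^j_u(x^*_u-x^j_u)|\le2m_ur_u=0$. Otherwise, summing the inequality of Lemma~\ref{lem:projection} over all iterations shows that some $j$ has
\[
	\tilde g^j\cdot(x^*-x^j)\le\frac{R}{2\gamma K}+\frac{(4n+1)\gamma R}{2}=(2n+1)\gamma R\enspace.
\]
Replacing $\tilde g^j$ with $g^j$ adds at most $\gamma\sum_um_ur_u\le\gamma\sqrt n\cdot R$, and the claim follows.

Take the expectation of the inequality of Lemma~\ref{lem:comparison}, for $x^j$ and $T_j$, over a random set attaining $f^+(x^*)$. This gives
\[
	\rho(T_j)\cdot V-F(T_jx^j)\le g^j\cdot(x^*-x^j)\le8n^{3/2}\gamma V\le\frac{\delta^2}{2}\cdot V\le\delta\cdot\rho(T_j)\cdot V\enspace,
\]
where the last step uses $\rho(T_j)\ge T_j/2\ge\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume~\eqref{eq:accurate}, which holds with probability at least $1-\eps$. The iteration given by Lemma~\ref{lem:good} has $\mu_j\ge(1-\delta)^2V$. The output $x$ is chosen to maximize $\mu_j$, so for every $T\in\cT$,
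\[
	F(Tx)\ge\frac{\tilde F(Tx)}{1+\delta}\ge(1-\delta)^3\cdot\rho(T)\cdot V\enspace.
\]
The resulting bound on $F(Tx)$ is also true for $T=0$. Any other $T\in[0,1]$ lies between two consecutive points $T_-$ and $T_+$ of $\cT\cup\{0\}$. The linear interpolation of $\rho$ between these points takes at $T$ the value
\[
	\rho(T)-\frac{(T-T_-)(T_+-T)}{2}\ge\rho(T)-\frac{\delta T}{2}\ge(1-\delta)\cdot\rho(T)\enspace.
\]
Since $F(Tx)$ is concave in $T$, we conclude that $F(Tx)\ge(1-\delta)^4\rho(T)V\ge(1-\eps)\rho(T)V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rounding}]
We use Theorem~\ref{thm:main} with $\eps/2$ in place of $\eps$. As $F$ is non-negative, its output obeys $\bE[F(Tx)]\ge(1-\eps)\rho(T)V$.

For (a), let $\cP$ be the given relaxation. By~\cite[Theorem~1.3]{CVZ14}, a monotone $(T,c)$-balanced scheme followed by a pruning step turns any $y\in T\cdot\cP$ into a random set $S\in\cI$ with $\bE[f(S)]\ge c\cdot F(y)$, for every non-negative submodular $f$. Apply this to $y=Tx$.

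For (b), let $\cP=\{p\in[0,1]^\cN:\sum_up_u=k\}$ and $T=j/k$. Then $y=Tx$ lies in the base polytope of the uniform matroid of rank $j$. For every submodular $f$, pipage rounding~\cite{CCPV11,V13} turns a point $y$ of a matroid base polytope into a random base $S$ with $\bE[f(S)]\ge F(y)$.
\end{proof}

\appendix
\section{Hardness at Every Scale}\label{sec:hardness}

This appendix contains the proof of Theorem~\ref{thm:hardness}. The two functions and the hiding argument are those of Feige et al.~\cite{FMV11}. We only add the limit on the size of the output.

\begin{restated}{Theorem~\ref{thm:hardness}}
Fix $T,\eps>0$, and let $n$ be even. Suppose that a randomized algorithm, given any non-negative symmetric submodular function $f$, outputs $y\in[0,1]^\cN$ such that $\sum_u y_u\le Tn/2$ and $\bE[F(y)]\ge[\rho(\min\{T,1\})+\eps]\cdot\max\{f(S):|S|=n/2\}$. Then it makes $2^{\Omega(n)}$ value queries in the worst case.
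\end{restated}

\begin{proof}
We may assume $\eps\le\frac12$. Let $\beta=\eps/4$ and $\rho^*=\rho(\min\{T,1\})$. Split $\cN$ into pairs. Independently for each pair, give one uniformly chosen element the sign $\sigma_u=1$ and the other the sign $-1$. Write $\sigma(S)=\sum_{u\in S}\sigma_u$, and define
\[
	f_0(S)=|S|\cdot(n-|S|)\qquad\text{and}\qquad f_\sigma(S)=f_0(S)+\psi(\sigma(S))\enspace,
\]
where $\psi(a)=(\max\{|a|-\beta n,0\})^2$. Both functions are non-negative, and they are symmetric because $\sigma(\cN)=0$. The second difference of $f_0$ with respect to two distinct elements is $-2$. That of $\psi(\sigma(\cdot))$ is at most $2$, since $\psi'$ is $2$-Lipschitz. Hence, both functions are submodular. Moreover, $f_\sigma\le n^2/2$ everywhere, and the set of the $n/2$ positive elements has the value $n^2/4+(\frac12-\beta)^2n^2\ge(1-2\beta)n^2/2$.

For a fixed set $S$, the number $\sigma(S)$ is a sum of at most $n/2$ independent signs. Thus, $\bE[f_\sigma(S)]\le f_0(S)+n/2$, and Hoeffding's inequality gives $\Pr[f_\sigma(S)\ne f_0(S)]\le2e^{-\beta^2n}$.

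Suppose the algorithm makes at most $Q$ queries. Fix its random bits, and let $y$ be its output on $f_0$. This point does not depend on $\sigma$. Write $F_0$ and $F_\sigma$ for the two multilinear extensions, and let $|y|=\sum_uy_u\le Tn/2$. By Jensen's inequality,
\[
	\bE_\sigma[F_\sigma(y)]\le F_0(y)+\frac n2\le|y|\cdot(n-|y|)+\frac n2\le\Bigl(\rho^*+\frac1n\Bigr)\cdot\frac{n^2}{2}\enspace.
\]
With probability at least $1-2Qe^{-\beta^2n}$, the function $f_\sigma$ agrees with $f_0$ on all the queries of this run, and then the algorithm outputs $y$ on $f_\sigma$ as well. Averaging over $\sigma$ and the random bits, and comparing with the assumed guarantee, we get
\[
	\rho^*+\frac1n+2Qe^{-\beta^2n}\ge(\rho^*+\eps)(1-2\beta)\ge\rho^*+\frac\eps2\enspace.
\]
Therefore, $Q\ge\bigl(\frac\eps4-\frac1{2n}\bigr)\cdot e^{\eps^2n/16}$.
\end{proof}

\end{document}
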